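# Accurate Heuristic Estimates from Cherry-Picked Arguments

Claude

*Autonomous unpublished manuscript*

## Abstract

Christiano et al. (2024) study heuristic estimators that are *accurate*, meaning that their errors are uncorrelated with their own estimates, and they name cherry-picked arguments as a main obstacle to heuristic estimation. We ask whether an estimator can stay accurate when its arguments are cherry-picked, and whether it can gain from the cherry-picking. The answer to both questions is yes, provided that the search for arguments sees the input only up to a rotation. We construct a heuristic estimator for permanents and hafnians that merges any number of such arguments in polynomial time and is exactly self-accurate, however hard the arguments have been optimized.

The gain is exponential. For the permanent of an $n\times n$ Gaussian matrix, every merge of the row sum, column sum and matrix sum estimates explains at most a fraction $e^{-n+o(n)}\approx 0.37^n$ of the variance. So does every estimator based on $o(n)$ matrix-vector products fixed in advance. One cherry-picked argument, found in time $O(n^2)$, explains at least $0.82^n$. We also prove two limits. With $m$ arguments our estimator explains at most $m\cdot 0.92^n$, and any efficient estimator that explained $e^{-o(n)}$ would give a subexponential-time algorithm for approximating Gaussian permanents.

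## 1. Introduction

An estimate can be beyond reproach and still say very little. If $A$ has independent standard normal entries, the constant $0$ is an unbiased estimate of $\mathrm{perm}(A)$, and its error is uncorrelated with its value. To say more, one would like to search for features of $A$ that bear unusually strongly on the permanent. But evidence selected for its strength tends to be overstated.

Christiano et al. (2024) provide the language for this tension. An estimator $f$ of a quantity $Y\sim\mathcal D$ is *$X$-accurate* if $\mathbb E[(Y-f)X]=0$, and *self-accurate* if it is $f$-accurate. A heuristic estimator $\mathbb G$ turns a set of arguments $\Pi$ into an estimate $\mathbb G(Y\mid\Pi)$. It is *self-accurate* if
$$\mathbb E\big[(Y-\mathbb G(Y\mid\Pi))\cdot\mathbb G(Y\mid\Pi')\big]=0\qquad\text{for all }\Pi'\subseteq\Pi. \tag{1}$$
They find barriers to accuracy for hafnians and permanents, and list cherry-picked arguments as a further challenge. In this work we ask: *can an estimator remain exactly accurate on cherry-picked arguments, and how much more can it then explain?*

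### 1.1 A running example

Throughout, $n\ge2$ and $A$ is an $n\times n$ matrix with independent $\mathcal N(0,1)$ entries. The row sum, column sum and matrix sum estimates of its permanent are
$$E_{\rm row}=\frac{n!}{n^n}\prod_i(A\mathbf 1)_i,\qquad E_{\rm col}=\frac{n!}{n^n}\prod_j(A^\top\mathbf 1)_j,\qquad E_{\rm ms}=\frac{n!}{n^{2n}}(\mathbf 1^\top A\mathbf 1)^n.$$
Christiano et al. observe that the natural multiplicative merge $E_{\rm row}E_{\rm col}/E_{\rm ms}$ is not accurate. This merge is the case $u=v=\mathbf 1$ of
$$E_{u,v}(A):=n!\,\frac{\prod_i(Av)_i\prod_j(A^\top u)_j}{(u^\top Av)^n},\qquad u,v\in\mathbb C^n .$$

Now let someone else choose the weights. They may study the Gram matrix $A^\top A$ for as long as they like, and they may name any $x\in\mathbb C^n$ with $x^\top A^\top Ax=0$ and $Ax\ne0$. We report
$$f(A)=2\,\mathrm{Re}\,E_{Ax,\,\bar x}(A). \tag{2}$$
We will see that $f$ is $1$-accurate and self-accurate for *every* rule for choosing $x$. A good rule increases the mean square of $f$ by an exponential factor, and all of the increase is signal.

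### 1.2 Explained variance

For a zero-mean quantity $Y$, the *explained variance* of an estimator $f$ is
$$R^2(f):=1-\frac{\mathbb E[(Y-f)^2]}{\mathbb E[Y^2]}.$$
If $f$ is self-accurate, then $R^2(f)=\mathbb E[f^2]/\mathbb E[Y^2]$. For the permanent, $\mathbb E[Y^2]=n!$. Table 1 summarizes our bounds.

| Estimator of $\mathrm{perm}(A)$ | $R^2$ for large $n$ | Reference |
|---|---|---|
| $E_{\rm row}$ or $E_{\rm col}$ | $n!/n^n\approx0.37^n$ | direct computation |
| Any function of $o(n)$ fixed matrix-vector products | at most $e^{-n+o(n)}$ | Theorem 2.1 |
| Equation (2), with $x$ from two singular vectors | at least $0.67^n$ | Claim 5.1 |
| Equation (2), with $x$ from an $O(n^2)$-time search | at least $0.82^n$ | Theorem 5.2 |
| Our merge of $m$ choices of $x$, with unlimited search | at most $m\cdot0.92^n$ | Theorem 6.1 |

*Table 1: Explained variance with fixed and with cherry-picked arguments.*

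Running times count operations on real numbers, including square roots, at unit cost.

### 1.3 Outline of this work

In Section 2, we bound what can be explained without a search. In Section 3, we define our heuristic estimator and prove that it is accurate. Two case studies follow: the hafnian in Section 4, and the permanent in Section 5, which contains our main theorem. Section 6 gives upper limits and Section 7 lists what remains open. The longer proofs are in the appendix.

### 1.4 Related work

Heuristic estimators were introduced by Christiano, Neyman and Xu (2022). We take the accuracy properties and both case studies from Christiano et al. (2024), who do not study explained variance.

Approximating zero-mean Gaussian permanents is conjectured to be hard (Aaronson & Arkhipov, 2013, for complex entries). Efficient algorithms are known when the entries have a small nonzero mean (Eldar & Mehraban, 2018; Koehler & Leung, 2026). Exact computation was recently brought below $2^n$ operations (Curticapean, 2026), and then to $O^*(1.9845^n)$ (arXiv:2612.20782).

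At mean zero and in polynomial time, the benchmark is the sampling estimator of Gurvits (2005). It averages $m$ random terms of the formula of Glynn (2010), each with second moment $n^n$. After optimal rescaling it therefore has $R^2\le m\cdot n!/n^n$. We know of no earlier polynomial-time estimator that exceeds $e^{-n+o(n)}$.

Our way of making a search harmless has a precedent in statistics. Läuter (1996) showed that certain tests stay exact when their weights are chosen as a function of the Gram matrix of the data. Our search is a version of incremental approximate message passing (Montanari, 2019), which Montanari and Zhou (2024) developed for low-dimensional projections of Gaussian point clouds. The method is theirs. We make an explicit choice within it and analyze that choice directly, since our objective has a logarithmic singularity.

## 2. Arguments that are fixed in advance

The estimates $E_{\rm row}$, $E_{\rm col}$ and $E_{\rm ms}$ depend on $A$ only through $A\mathbf 1$ and $A^\top\mathbf 1$. One might hope to explain much more by merging them nonlinearly, or by adding other weighted sums. Neither changes the exponential rate.

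**Theorem 2.1.** *Fix $k$-dimensional subspaces $\mathcal U,\mathcal X\subseteq\mathbb R^n$, where $k\ge1$. If $f$ depends on $A$ only through the products $A^\top u$ for $u\in\mathcal U$ and $Ax$ for $x\in\mathcal X$, then*
$$R^2(f)\le\binom{n+2k-1}{n}\frac{n!}{n^n}.$$

In particular, every merge of the three estimates has $R^2\le(n+1)\,n!/n^n$, and the bound is $e^{-n+o(n)}$ whenever $k=o(n)$. The proof is in Appendix A.

## 3. Accuracy under blind cherry-picking

### 3.1 Motivation and definitions

By a *form* we mean a homogeneous polynomial of degree $n$ in $z=(z_1,\dots,z_n)$ with complex coefficients. Write $[q]$ for the coefficient of $z_1\cdots z_n$ in a form $q$. We estimate expressions $Y=[q]$ in which $q$ is real and easy to evaluate.

**Example 3.1.** We have $\mathrm{perm}(A)=[q_A]$ and, for even $n$ and symmetric $\Sigma$, $\mathrm{haf}(\Sigma)=[q_\Sigma]$, where
$$q_A(z):=\prod_j(A^\top z)_j,\qquad q_\Sigma(z):=\frac{(z^\top\Sigma z)^{n/2}}{2^{n/2}(n/2)!}.$$
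An orthogonal matrix $O$, which we loosely call a rotation, acts on forms by $(Oq)(z)=q(O^\top z)$. On the inputs, this action is $A\mapsto OA$ and $\Sigma\mapsto O\Sigma O^\top$.

We identify each form with its symmetric coefficient tensor in $(\mathbb C^n)^{\otimes n}$ and use the standard inner product of tensors, which is preserved by rotations. Let $k_y(z):=(y^*z)^n$ and $h(z):=z_1\cdots z_n$. Then
$$\langle q,k_y\rangle=q(y),\qquad [q]=n!\,\langle q,h\rangle,\qquad \|h\|^2=1/n!,\qquad Ok_y=k_{Oy}.$$

An argument will ask $\mathbb G$ to evaluate $q$ at one point. We allow only *isotropic unit vectors*, meaning $y\in\mathbb C^n$ with $y^*y=1$ and $y^\top y=0$. Equivalently, $y=(u+iu')/\sqrt2$ for real orthonormal vectors $u,u'$.

**Definition 3.2.** Let $\Pi$ be a finite set of isotropic unit vectors. Let $Q_\Pi$ be the orthogonal projection onto the span of the forms $k_y$ and $k_{\bar y}$ for $y\in\Pi$. We define
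$$\mathbb G([q]\mid\Pi):=[Q_\Pi q].$$

In words, $\mathbb G$ replaces $q$ by the form of least norm that agrees with the values it has seen. This takes polynomial time. List the points and their conjugates as $y_1,y_2,\dots$, and solve $\sum_b(y_b^*y_a)^n\beta_b=q(y_a)$ for $\beta$. The estimate is $n!\sum_b\beta_b\,\overline{h(y_b)}$. It is real, because the span is closed under conjugation.

For a single point, $k_y$ and $k_{\bar y}$ are orthonormal, so
$$\mathbb G([q]\mid y)=2\,n!\,\mathrm{Re}\big(q(y)\,\overline{h(y)}\big). \tag{3}$$
With $q=q_A$ and $y=Ax/\|Ax\|$, this is equation (2).

**Remark 3.3.** The output $[Q_\Pi q]$ is an expression of the same kind as the input, and $Q_{\Pi'}Q_\Pi=Q_{\Pi'}$ for $\Pi'\subseteq\Pi$. So on these expressions $\mathbb G$ is linear and satisfies the iterated estimation law $\mathbb G(\mathbb G(Y\mid\Pi)\mid\Pi')=\mathbb G(Y\mid\Pi')$.

To discuss accuracy, we follow Christiano et al. and regard an argument as a program that $\mathbb G$ runs on the input. Some restriction is needed, since a program could otherwise submit its point only when (3) is positive.

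**Definition 3.4.** A *blind argument* is an arbitrary program that $\mathbb G$ runs in one of two ways.

1. $\mathbb G$ applies a secret, uniformly random rotation $O$ to the input, passes the result to the program, and multiplies the program's answer by $O^\top$.
2. For the permanent, $\mathbb G$ passes $A^\top A$ to the program, and multiplies the answer by $A$. This uses no randomness.

If the resulting vector is not an isotropic unit vector, $\mathbb G$ ignores it. We write $\Pi$ both for a set of blind arguments and for the points that they produce.

Suppose that the input has a rotation-invariant distribution. In either case, the joint distribution of the input and the chosen points is then invariant under rotating all of them together. This is the only property of blind arguments that we use.

### 3.2 Exact merges of cherry-picked arguments

Let $H$ be the orthogonal projection onto the *harmonic* forms, which are those annihilated by the Laplacian. The harmonic forms make up an irreducible representation of $O(n)$, of dimension
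$$d=\binom{2n-1}{n}-\binom{2n-3}{n-2}$$
(see Goodman & Wallach, 2009). Note that $d\le4^n$ and $d=\Theta(4^n/\sqrt n)$.

The form $h$ is harmonic and $H$ commutes with rotations, so $[Op]=n!\langle OHp,h\rangle$. Schur's orthogonality relations therefore give, for all forms $p,r$ and a uniformly random $O$,
$$\mathbb E_O\Big([Op]\cdot\overline{[Or]}\Big)=\frac{n!}{d}\,\langle Hp,Hr\rangle. \tag{4}$$
The Laplacian of $k_y$ is $n(n-1)\,\overline{y^\top y}\,(y^*z)^{n-2}$. Thus $k_y$ is harmonic when $y$ is isotropic, which is the reason for allowing only such points.

**Theorem 3.5.** *Let the input have any rotation-invariant distribution with $\mathbb E\|q\|^2<\infty$, and let $Y=[q]$. On blind arguments, $\mathbb G$ is $1$-accurate and is self-accurate in the sense of (1). Moreover,*
$$\mathbb E\big[\mathbb G(Y\mid\Pi)^2\big]=\frac{n!}{d}\,\mathbb E\|Q_\Pi q\|^2 .$$

*Proof.* Let $\Pi'\subseteq\Pi$, $p=q-Q_\Pi q$ and $r=Q_{\Pi'}q$. Rotating the input and all the points by $O$ replaces $(p,r)$ with $(Op,Or)$. So these two pairs have the same distribution when $O$ is uniform and independent of everything else.

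Reflecting $z_1$ changes the sign of $[p]$. Hence the error $[p]$ has mean zero, which is $1$-accuracy.

The form $r$ is harmonic and lies in the range of $Q_\Pi$, so $\langle Hp,Hr\rangle=\langle p,r\rangle=0$. By (4), the product $[p][r]$ has mean zero, which is (1). Applying (4) with both forms equal to $Q_\Pi q$ gives the last statement. ∎

The same $\mathbb G$ works for every rotation-invariant distribution, and it needs no knowledge of how its arguments were selected.

## 4. Estimating the hafnian

Let $n$ be even, and let $\Sigma$ be symmetric with independent $\mathcal N(0,1)$ entries above the diagonal. Then $\mathbb E[\mathrm{haf}(\Sigma)^2]=(n-1)!!$. The diagonal does not affect the hafnian, so our estimator overwrites it with independent $\mathcal N(0,2)$ entries. This makes $\Sigma$ rotation-invariant.

Let $\lambda_+$ and $\lambda_-$ be the largest and smallest eigenvalues of $\Sigma$, with unit eigenvectors $u_+$ and $u_-$. Put $w=(\lambda_+-\lambda_-)/2$.

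**Proposition 4.1.** *The blind argument that returns $y=(u_++iu_-)/\sqrt2$ has $R^2\ge(\sqrt e/2-o(1))^n$, where $\sqrt e/2>0.824$. No other single blind argument does better.*

*Proof.* We have $y^\top\Sigma y=w$. For any isotropic unit vector, subtracting $\frac12(\lambda_++\lambda_-)I$ from $\Sigma$ leaves $y^\top\Sigma y$ unchanged, so $|y^\top\Sigma y|\le w$. Thus our choice maximizes $\|Q_{\{y\}}q_\Sigma\|^2=2|q_\Sigma(y)|^2$. By Theorem 3.5 and the identity $n!=(n-1)!!\,2^{n/2}(n/2)!$,
$$R^2=\frac{2\,\mathbb E[w^n]}{d\,2^{n/2}(n/2)!}.$$
The semicircle law gives $w\ge(2-o(1))\sqrt n$ with probability tending to $1$. Stirling's formula finishes the proof. ∎

**Remark 4.2.** By comparison, linear merges of polynomial-size *pairing structures*, the hafnian arguments of Christiano et al., explain at most $n^{-n/2+o(n)}$.

To see this, take a structure with $s$ nodes and let $k=\max(2,\lceil\log_2s\rceil)$. In the derivation of one of its pairings, the nodes with more than $k$ indices form a subtree. The leaves of this subtree have disjoint index sets and determine it, so there are at most $s^{n/k}\le2^n$ possible subtrees. Each subtree determines a partition of the indices into blocks of size at most $k$, and the pairing stays within blocks. So the structure contains at most $2^nk^{n/2}$ pairings. A linear merge explains at most the fraction of all $(n-1)!!$ pairings that its structures cover.

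## 5. Estimating the permanent

For one blind argument about the permanent, Theorem 3.5 says that
$$R^2=\frac2d\,\mathbb E\prod_{j=1}^n\big|(A^\top y)_j\big|^2. \tag{5}$$
If $y$ is independent of $A$, the expectation is $1$, and $R^2$ is only about $4^{-n}$. The task of the search is to make this product of linear forms large.

### 5.1 A simple argument from singular vectors

**Claim 5.1.** *Let $u_1,u_2$ be the top two left singular vectors of $A$. The blind argument that returns $y=(u_1+iu_2)/\sqrt2$ has $R^2\ge(e/4-o(1))^n$.*

*Proof.* Let $s_1\ge s_2$ be the top singular values. We have $A^\top y=V\zeta$, where $\zeta=(s_1,is_2,0,\dots,0)/\sqrt2$ and $V$ is the matrix of right singular vectors. The signs of the singular vectors do not affect (5), so we may take $V$ to be uniform and independent of $\zeta$. Let $y_0=(1,i,0,\dots,0)/\sqrt2$. By (4),
$$\mathbb E_V|h(V\zeta)|^2=\frac{\|Hk_\zeta\|^2}{n!\,d}\ge\frac{|\langle k_\zeta,k_{y_0}\rangle|^2}{n!\,d}=\frac{1}{n!\,d}\Big(\frac{s_1+s_2}2\Big)^{2n}.$$
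By the Marchenko–Pastur law, $s_2\ge(2-o(1))\sqrt n$ with probability tending to $1$. The claim follows from (5). ∎

### 5.2 Searching for a better argument

Singular vectors make $A^\top y$ long, but they leave its coordinates uneven, and the small coordinates reduce the product. We can do better by giving up a little length to push the coordinates away from zero.

**Theorem 5.2.** *There is a deterministic blind argument $\pi$ such that, for all sufficiently large $n$,*
$$R^2\big(\mathbb G(\mathrm{perm}(A)\mid\pi)\big)\ge0.82^n .$$
*This estimate is exactly $1$-accurate and self-accurate. It can be computed in time $O(n^2)$, using a constant number of adaptively chosen products of $A$ and $A^\top$ with vectors.*

We state the search as Algorithm 1 in Appendix B, where we prove the theorem. The proof has three steps.

1. We show that the iterates of the search behave like independent Gaussian vectors (Lemma B.1).
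2. We deduce that a typical coordinate of $A^\top y$ behaves like $b/|b|+cb$ plus independent circularly symmetric noise. Here $b$ is a standard complex Gaussian and $c$ is a constant. The noise can only raise the expected logarithm, so the geometric mean of the coordinates is essentially at least $\exp\mathbb E\log(1+c|b|)$ (Lemma B.2).
3. We show that $c$ can be made larger than $0.976$. The expectation in (5) then exceeds $3.28^n$ (Lemma B.3).

### 5.3 Adding in the row, column and matrix sums

Because the search makes so few queries, we can condition on everything it has seen. This makes the estimate accurate with respect to the original three estimates as well.

**Proposition 5.3.** *There is a deterministic polynomial-time estimator $f$ that is $X$-accurate for each $X\in\{1,E_{\rm row},E_{\rm col},E_{\rm ms},f\}$, satisfies $\mathbb E[\mathrm{perm}(A)\mid f]=f$, and has $R^2(f)\ge0.82^n$ for large $n$.*

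We use a standard fact about Gaussian conditioning (see Bayati & Montanari, 2011). Suppose that we adaptively observe products $A^\top u$ and $Ax$, where the vectors $u$ span $\mathcal U$ and the vectors $x$ span $\mathcal X$. Write $P_{\mathcal U}$ for the orthogonal projection onto $\mathcal U$, and $P_{\mathcal U}^\perp=I-P_{\mathcal U}$. Given the observations,
$$A\ \text{ is distributed as }\ M+P_{\mathcal U}^\perp A'P_{\mathcal X}^\perp, \tag{6}$$
where $M=A-P_{\mathcal U}^\perp AP_{\mathcal X}^\perp$ is known and $A'$ is a fresh Gaussian matrix. This follows by induction, since each observation is a fixed linear function of $A$ given the earlier ones.

*Proof.* Let $f$ be the conditional expectation of $\mathrm{perm}(A)$ given $A\mathbf 1$, $A^\top\mathbf 1$ and the products used in Theorem 5.2. The accuracy statements hold because $f$ is a conditional expectation. Its squared error is at most that of the estimate in Theorem 5.2, which is a function of the same observations.

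It remains to compute $f$. The number $n!\,\mathrm{perm}(A)$ is the coefficient of $h(z)h(z')$ in $(z^\top Az')^n$. By (6), $z^\top Az'$ is conditionally Gaussian with mean $z^\top Mz'$ and variance $\|P^\perp_{\mathcal U}z\|^2\|P^\perp_{\mathcal X}z'\|^2$. Its $n$th moment is an explicit polynomial in these two quantities.

Multiples of $z^\top z$ or $z'^\top z'$ do not contribute to the coefficient we want. So we may replace the variance by $\|P_{\mathcal U}z\|^2\|P_{\mathcal X}z'\|^2$. Since $M$, $P_{\mathcal U}$ and $P_{\mathcal X}$ have bounded rank, the moment now expands into $n^{O(1)}$ multiples of terms $p(z)p'(z')$. Each of $p$ and $p'$ is a product of $n$ linear forms, only $O(1)$ of which are distinct. Hence $[p]$ and $[p']$ are permanents of matrices of bounded rank, and these can be computed in polynomial time (Barvinok, 1996). ∎

## 6. Limits on explained variance

Our first limit concerns $\mathbb G$, and allows the search unlimited time.

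**Theorem 6.1.** *For every set $\Pi$ of $m$ blind arguments,*
$$R^2\big(\mathbb G(\mathrm{perm}(A)\mid\Pi)\big)\le O(mn)\cdot(27/32)^{n/2}.$$

Since $\sqrt{27/32}<0.919$, the best base that $\mathbb G$ can reach with subexponentially many arguments lies between $0.82$ and $0.919$.

Our second limit concerns all estimators. It shows that a base close to $1$ can be amplified into a nearly exact estimate.

**Theorem 6.2.** *Let $0<\varepsilon\le1/4$ and $n\ge1/\varepsilon$. Let $f$ be any estimator of $\mathrm{perm}(A)$ with $R^2(f)\ge e^{-\varepsilon n}$. Given the number $\mathbb E[f\cdot\mathrm{perm}(A)]$ and oracle access to $f$, a randomized estimator achieves $R^2\ge1-e^{-\varepsilon n}$ in time*
$$\mathrm{poly}(n)\cdot\exp\big(O(\sqrt\varepsilon\log(1/\varepsilon))\,n\big).$$

So if approximating Gaussian permanents in mean square requires exponential time, even with advice, then efficient estimators cannot explain a fraction $e^{-o(n)}$. In that case the base of the exponential is the quantity to compete over. Both theorems are proved in Appendix C.

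## 7. Future directions

**The best base.** We have not determined the best base, either for $\mathbb G$ or for general polynomial-time estimators. Theorem 6.1 does not apply to the conditional expectation of Proposition 5.3, which stays accurate even when its queries are not blind.

**Respect for proofs.** Our results show that accuracy is compatible with multiplicative estimates, exact merges and heavy optimization of arguments. However, $\mathbb G$ does not respect proofs. For example, $[z_1^n]=0$, but (3) can estimate it with either sign. It would be interesting to add respect for proofs without losing accuracy.

**Other symmetries.** Blindness works because the search can learn how informative an argument is without learning which way it points. Neural networks with Gaussian weights also have rotational symmetries, and these might permit a similar blind search for explanations.

## References

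Aaronson, S., & Arkhipov, A. (2013). The computational complexity of linear optics. *Theory of Computing, 9*.

*An $O^*(1.9845^n)$ algorithm for the permanent over commutative rings* (2026). arXiv:2612.20782.

Barvinok, A. (1996). Two algorithmic results for the traveling salesman problem. *Mathematics of Operations Research, 21*.

Barvinok, A. (2002). Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. *Foundations of Computational Mathematics, 2*.

Bayati, M., & Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Transactions on Information Theory, 57*.

Christiano, P., Hilton, J., Lincoln, A., Neyman, E., & Xu, M. (2024). Towards a law of iterated expectations for heuristic estimators. arXiv:2410.01290.

Christiano, P., Neyman, E., & Xu, M. (2022). Formalizing the presumption of independence. arXiv:2211.06738.

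Curticapean, R. (2026). Get permanent results faster by counting stars. arXiv:2611.03636.

Eldar, L., & Mehraban, S. (2018). Approximating the permanent of a random matrix with vanishing mean. *FOCS*.

Glynn, D. (2010). The permanent of a square matrix. *European Journal of Combinatorics, 31*.

Goodman, R., & Wallach, N. (2009). *Symmetry, Representations, and Invariants*. Springer.

Gurvits, L. (2005). On the complexity of mixed discriminants and related problems. *MFCS*.

Haagerup, U. (1987). A new upper bound for the complex Grothendieck constant. *Israel Journal of Mathematics, 60*.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kahn, J., Linial, N., & Samorodnitsky, A. (1996). Inclusion-exclusion: Exact and approximate. *Combinatorica, 16*.

Koehler, F., & Leung, P. K. (2026). Approximating the permanent of a random matrix with polynomially small mean: Zeros and universality. arXiv:2604.01367.

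Läuter, J. (1996). Exact $t$ and $F$ tests for analyzing studies with multiple endpoints. *Biometrics, 52*.

Montanari, A. (2019). Optimization of the Sherrington–Kirkpatrick Hamiltonian. *FOCS*.

Montanari, A., & Zhou, K. (2024). Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970.

## A. Details omitted from Section 2

We use the following consequence of Schur's lemma. If $x$ is uniform on the unit sphere of a $k$-dimensional complex space, then the projection onto the symmetric $j$-tensors over that space is
$$\binom{j+k-1}{j}\,\mathbb E\big[(xx^*)^{\otimes j}\big]. \tag{7}$$

*Proof of Theorem 2.1.* The best $f$ is the conditional expectation of the permanent given $LA$, where $L$ is the following projection on $\mathbb R^n\otimes\mathbb R^n$:
$$L=I-P_{\mathcal U}^\perp\otimes P_{\mathcal X}^\perp\ \preceq\ P_{\mathcal U}\otimes I+I\otimes P_{\mathcal X}.$$
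The permanent lies in the $n$th Wiener chaos. After grouping row indices and column indices, its kernel is a multiple of $\omega\otimes\omega$, where $\omega$ is the unit vector
$$\omega=\frac1{\sqrt{n!}}\sum_{\sigma\in S_n}e_{\sigma(1)}\otimes\dots\otimes e_{\sigma(n)}.$$
Conditioning on $LA$ acts on kernels as $L^{\otimes n}$ (Janson, 1997, Chapter 4). Tensor powers preserve the order of positive semidefinite operators, so
$$R^2(f)\le\langle\omega\otimes\omega,L^{\otimes n}(\omega\otimes\omega)\rangle\le\sum_{j=0}^n\binom nj a_j(\mathcal U)\,a_{n-j}(\mathcal X),$$
where $a_j(\mathcal U):=\langle\omega,(P_{\mathcal U}^{\otimes j}\otimes I)\omega\rangle$.

For a unit vector $x\in\mathbb C^n$, direct expansion and Maclaurin's inequality give
$$\langle\omega,((xx^*)^{\otimes j}\otimes I)\omega\rangle=j!\binom nj^{-1}\sum_{|S|=j}\prod_{i\in S}|x_i|^2\le\frac{j!}{n^j}.$$
Since $\omega$ is symmetric, (7) yields $a_j(\mathcal U)\le\binom{j+k-1}{j}j!/n^j$, and likewise for $\mathcal X$. Therefore
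$$R^2(f)\le\frac{n!}{n^n}\sum_{j=0}^n\binom{j+k-1}{j}\binom{n-j+k-1}{n-j}=\frac{n!}{n^n}\binom{n+2k-1}{n}.\qquad∎$$

## B. Details omitted from Section 5

### B.1 The search

Fix an integer $T\ge2$, to be chosen later independently of $n$. Let $g_1,\dots,g_T$ be independent circularly symmetric complex Gaussians with $\mathbb E|g_t|^2=1$. Put
$$b=\frac{g_1+\dots+g_T}{\sqrt T},\qquad \mu_t=\mathbb E\Big[\frac b{|b|}\ \Big|\ g_1,\dots,g_t\Big].$$
If two standard complex Gaussians have correlation $s\in[0,1]$, then their phases have correlation
$$\kappa(s)=\frac\pi4\sum_{j\ge0}\frac{(1/2)_j^2}{j!\,(j+1)!}\,s^{2j+1}$$
(Haagerup, 1987). Here $(a)_j$ is the rising factorial. Resampling $g_{t+1},\dots,g_T$ shows that $\mathbb E|\mu_t|^2=\kappa(t/T)$. Define
$$w_t=\sqrt{\kappa(t/T)-\kappa((t-1)/T)},\qquad \varphi_t(g_1,\dots,g_t)=\frac{\mu_t-\mu_{t-1}}{w_t}.$$
Each $\varphi_t$ is bounded, and is continuous outside a closed null set. We have $\sum_tw_t^2=1$ and $\sum_tw_t\varphi_t=b/|b|$, and also
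$$\mathbb E\varphi_t=0,\qquad\mathbb E[\varphi_s\overline{\varphi_t}]=\delta_{st},\qquad\mathbb E[\varphi_s\varphi_t]=0. \tag{8}$$
The first two identities hold because $\mu_t$ is a martingale. The third holds because multiplying all the Gaussians by $i$ multiplies each $\varphi_t$ by $i$.

We identify a real $n\times2$ matrix having columns $u,u'$ with the complex vector $(u+iu')/\sqrt2$. Orthonormal columns then correspond to isotropic unit vectors. Below, $\mathcal U_t$ is the span of the columns of $U_1,\dots,U_t$, and $\mathcal X_t$ is the span of the columns of $X_0,\dots,X_t$. Empty spans are $\{0\}$.

> **Algorithm 1.** Let $X_0$ be the $n\times2$ matrix whose $j$th row is $(1,(-1)^j)$. For $t=1,\dots,T+1$:
>
> 1. Set $V_t=P^\perp_{\mathcal U_{t-1}}AX_{t-1}$. If $V_t$ has rank less than $2$, stop and return nothing.
> 2. Set $U_t=V_t(V_t^\top V_t)^{-1/2}$ and $G_t=A^\top U_t-X_{t-1}$.
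> 3. If $t\le T$, set $X_t=\varphi_t(G_1,\dots,G_t)$, coordinate by coordinate.
>
> Return $y=\sum_{t=1}^Tw_tU_{t+1}$.

The columns of all the $U_t$ together are orthonormal, so $y$ is an isotropic unit vector. Replacing $A$ by $OA$ multiplies $V_t$, $U_t$ and $y$ by $O$, and leaves $G_t$ and $X_t$ unchanged. So $x=A^{-1}y$ depends only on $A^\top A$, and can be found by running the algorithm on a Cholesky factor of $A^\top A$. Thus Algorithm 1 is a blind argument, and Theorem 3.5 applies to it.

The algorithm makes $4(T+1)$ matrix-vector products, which determine both $y$ and $A^\top y$. It also evaluates the fixed functions $\varphi_t$ at $O(n)$ points. Neither blindness nor the analysis below is affected if these values are computed with uniform error $o(1)$. A quadrature with $O(n)$ nodes achieves this, so the total time is $O(n^2)$.

### B.2 Analysis

Write $Z\approx Z'$ if $\|Z-Z'\|_F/\sqrt n\to0$ in probability. Let $\mathcal F_t$ consist of all products observed up to and including $AX_{t-1}$.

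**Lemma B.1.** *The probability that Algorithm 1 stops early tends to $0$. On an enlarged probability space, there are independent standard Gaussian $n\times2$ matrices $\Gamma_1,\dots,\Gamma_{T+1}$, with $\Gamma_t$ independent of $\mathcal F_t$, such that if the algorithm has not stopped then*
$$A^\top U_t=N_t+P^\perp_{\mathcal X_{t-1}}\Gamma_t.$$
*Here $N_t$ is determined by $\mathcal F_t$, and $N_t\approx X_{t-1}$. Moreover $G_t\approx\Gamma_t$, $X_t\approx\varphi_t(\Gamma_1,\dots,\Gamma_t)$, and $X_r^\top X_s/n\to\delta_{rs}I_2$ in probability for $0\le r,s\le T$.*

*Proof.* We use induction on $t$. Suppose that $G_s\approx\Gamma_s$ for $1\le s<t$. Since $\varphi_s$ is bounded and continuous outside a closed null set, $X_s\approx\varphi_s(\Gamma_1,\dots,\Gamma_s)$. By (8) and the law of large numbers, $X_r^\top X_s/n\to\delta_{rs}I_2$ for $0\le r,s<t$. In particular,
$$X:=P^\perp_{\mathcal X_{t-2}}X_{t-1}\approx X_{t-1}.$$

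By construction, $A\mathcal X_{t-2}\subseteq\mathcal U_{t-1}$. Hence $V_t=P^\perp_{\mathcal U_{t-1}}AX$. By (6), given the earlier products, $V_t$ is distributed as $P^\perp_{\mathcal U_{t-1}}A'X$. Therefore $V_t^\top V_t/n^2\to I_2$, and the algorithm stops at this step with probability $o(1)$.

Let $N_t=P_{\mathcal X_{t-1}}A^\top U_t$. The columns of $A^\top U_t$ are orthogonal to $\mathcal X_{t-2}$, because those of $U_t$ are orthogonal to $A\mathcal X_{t-2}$. Also, $X^\top A^\top U_t=V_t^\top U_t=(V_t^\top V_t)^{1/2}$. It follows that
$$N_t=X(X^\top X)^{-1}(V_t^\top V_t)^{1/2}\approx X_{t-1},$$
and $N_t$ is determined by $\mathcal F_t$.

By (6) again, given $\mathcal F_t$, the remainder $A^\top U_t-N_t$ is distributed as $P^\perp_{\mathcal X_{t-1}}A'^\top U_t$. The matrix $A'^\top U_t$ is standard Gaussian. So adding fresh Gaussian components in $\mathcal X_{t-1}$ to the remainder gives a standard Gaussian matrix $\Gamma_t$, independent of $\mathcal F_t$ and of the earlier $\Gamma_s$. (If the algorithm has stopped, take $\Gamma_t$ to be entirely fresh.) The added components have expected squared norm at most $4t$. Hence $G_t\approx\Gamma_t$. ∎

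Let $c_T=T^{-1/2}\sum_{t=1}^{T-1}w_t$. We count the product in (5) as $0$ when the algorithm returns nothing.

**Lemma B.2.** *We have*
$$\liminf_{n\to\infty}\frac1n\log\mathbb E\prod_j|(A^\top y)_j|^2\ \ge\ 2\,\mathbb E\log(1+c_T|b|).$$

*Proof.* The average of $\log|a+re^{i\theta}|$ over $\theta$ is $\log\max(|a|,r)$. So for a circularly symmetric Gaussian $Z$ and a constant $a$,
$$\mathbb E\log|a+Z|\ge\max\big(\log|a|,\ \mathbb E\log|Z|\big). \tag{9}$$

By Lemma B.1, $A^\top y=\nu+w_TP^\perp_{\mathcal X_T}\Gamma_{T+1}$, where $\nu$ is determined by $\mathcal F_{T+1}$ and
$$\nu\approx\sum_{t=1}^Tw_t\varphi_t(\Gamma_1,\dots,\Gamma_t)+\sum_{t=1}^{T-1}w_t\Gamma_{t+1}.$$
The complex coordinates of the right-hand side are independent copies of
$$\xi=\frac b{|b|}+\sum_{t=1}^{T-1}w_tg_{t+1}=\frac b{|b|}+c_Tb+g',$$
where $g'$ is a circularly symmetric Gaussian independent of $b$. By (9), $\mathbb E\log|\xi|\ge\mathbb E\log(1+c_T|b|)$.

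The entries of $X_0,\dots,X_T$ are bounded, and the Gram matrix of their columns is $n(I+o(1))$ in probability. So with probability tending to $1$, every diagonal entry of $P_{\mathcal X_T}$ is at most $1/2$. On this event, given $\mathcal F_{T+1}$, each $(A^\top y)_j-\nu_j$ is a circularly symmetric Gaussian with variance at least $w_T^2/2$. By Jensen's inequality and (9),
$$\mathbb E\Big[\prod_j|(A^\top y)_j|^2\ \Big|\ \mathcal F_{T+1}\Big]\ge\exp\Big(2\sum_j\ell(\nu_j)\Big),\qquad \ell(a):=\max(\log|a|,-C),$$
where $C$ depends only on $T$.

The function $\ell$ is Lipschitz, so $\frac1n\sum_j\ell(\nu_j)\to\mathbb E\,\ell(\xi)$ in probability. Since $\mathbb E\,\ell(\xi)\ge\mathbb E\log|\xi|$, taking expectations proves the lemma. ∎

**Lemma B.3.** *If $T$ is a sufficiently large constant, then $2\,\mathbb E\log(1+c_T|b|)>\log3.28$.*

*Proof.* By the Cauchy–Schwarz inequality, $w_t/\sqrt T\ge\int_{(t-1)/T}^{t/T}\sqrt{\kappa'(s)}\,ds$. Hence $\liminf_Tc_T\ge\int_0^1\sqrt{\kappa'(s)}\,ds$.

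Let $\theta$ have density $\frac4\pi\sin^2\theta$ on $[0,\pi/2]$, so that $\mathbb E\sin^{2j}\theta=(3/2)_j/(2)_j$. Comparing power series shows that
$$\kappa'(s)=\frac\pi4\,\mathbb E(1-s^2\sin^2\theta)^{-1/2}.$$
Jensen's inequality then gives
$$\int_0^1\sqrt{\kappa'(s)}\,ds\ge\frac{\sqrt\pi}2\int_0^1\mathbb E(1-s^2\sin^2\theta)^{-1/4}\,ds=\frac{\sqrt\pi}2\sum_{j\ge0}\frac{(1/4)_j\,(3/2)_j}{j!\,(2)_j\,(2j+1)}.$$
All terms of the sum are positive, and the first seven are at least
$$1,\quad0.0625,\quad0.01953,\quad0.00915,\quad0.00520,\quad0.00331,\quad0.00228.$$
These add up to more than $1.1019$, and $\sqrt\pi/2>0.8862$. So $c_T>0.976$ for large $T$.

By the weighted AM–GM inequality, $1+cr\ge(1+r)\,c^{r/(1+r)}$ for $c,r>0$. Since $\Pr[|b|>r]=e^{-r^2}$, we have
$$J:=\mathbb E\log(1+|b|)=\int_0^\infty\frac{e^{-r^2}}{1+r}\,dr=0.60513\ldots$$
This is the Goodwin–Staton integral at $1$, which equals $e^{-1}\big(\sqrt\pi\int_0^1e^{r^2}dr-\frac12\mathrm{Ei}(1)\big)$. Integration by parts gives
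$$\mathbb E\frac{|b|}{1+|b|}=\int_0^\infty\frac{e^{-r^2}}{(1+r)^2}\,dr=1-\sqrt\pi+2J<0.44.$$
As $\log0.976>-0.0243$, we conclude that
$$\mathbb E\log(1+c_T|b|)>0.6051-0.44\cdot0.0243>0.5944>\tfrac12\log3.28.\qquad∎$$

*Proof of Theorem 5.2.* Take $T$ as in Lemma B.3. By Lemma B.2, the expectation in (5) is at least $3.28^n$ for large $n$. Since $d\le4^n$, we get $R^2\ge0.82^n$. Accuracy and running time were established in Section B.1. ∎

## C. Details omitted from Section 6

*Proof of Theorem 6.1.* We control a form by the norm of its square, in the spirit of Barvinok (2002). We claim that for every real form $q$ and every set $\Pi$ of at most $m$ points,
$$\|Q_\Pi q\|^2\le2m\,\|q^2\|, \tag{10}$$
where $\|q^2\|$ is the norm of the symmetric $2n$-tensor of $q^2$.

Let $\tau$ be the tensor of $q$, and let $\tau_j$ be $\tau$ viewed as an $n^j\times n^{n-j}$ matrix. Then $\|q^2\|^2$ is the average of $\langle\tau\otimes\tau,\sigma(\tau\otimes\tau)\rangle$ over all permutations $\sigma$ of the $2n$ tensor positions. If $\sigma$ moves exactly $j$ of the first $n$ positions into the last $n$, this inner product equals $\mathrm{Tr}\big((\tau_j\tau_j^\top)^2\big)$, which is at least $\|\tau_j\|_{\rm op}^4$. So some $j$ has $\|\tau_j\|_{\rm op}^2\le\|q^2\|$.

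The tensor of $Q_\Pi q$ is a combination of at most $2m$ tensor powers. Viewed as a matrix of the same shape, it has rank at most $2m$, and so has nuclear norm at most $\sqrt{2m}\,\|Q_\Pi q\|$. Therefore
$$\|Q_\Pi q\|^2=\langle Q_\Pi q,q\rangle\le\sqrt{2m}\,\|Q_\Pi q\|\,\|\tau_j\|_{\rm op},$$
which proves (10).

Next, let $x$ be uniform on the unit sphere of $\mathbb C^n$. Given $x$, the variables $(A^\top x)_j$ are independent, with fourth absolute moment $2+|x^\top x|^2$. By (7),
$$\mathbb E\|q_A^2\|^2=\binom{3n-1}{2n}\mathbb E|q_A(x)|^4=\binom{3n-1}{2n}\mathbb E\big(2+|x^\top x|^2\big)^n.$$
For a standard complex Gaussian vector $g$, writing $\Delta$ for the Laplacian,
$$\mathbb E|g^\top g|^{2j}=\Delta^j(z^\top z)^j=4^jj!\,(n/2)_j,\qquad \mathbb E\|g\|^{4j}=(n)_{2j}.$$
Dividing gives $\mathbb E|x^\top x|^{2j}=j!/((n+1)/2)_j$. Hence
$$\mathbb E\big(2+|x^\top x|^2\big)^n=2^n\sum_{j=0}^n\ \prod_{i=0}^{j-1}\frac{n-i}{n+1+2i}\le(n+1)2^n.$$
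Since $\binom{3n-1}{2n}\le(27/4)^n$, Theorem 3.5 and (10) give
$$R^2=\frac{\mathbb E\|Q_\Pi q_A\|^2}{d}\le\frac{2m}{d}\sqrt{(n+1)(27/2)^n}=O(mn)\cdot(27/32)^{n/2}.\qquad∎$$

*Proof of Theorem 6.2.* Rescale $f$ to a function $F$ with $\mathbb E[F\cdot\mathrm{perm}]=n!$. Explained variance is at most squared correlation, so $\mathbb E[F^2]\le e^{\varepsilon n}n!$.

We first symmetrize. Let $S,S'$ be independent uniform signed permutation matrices, and set
$$\bar F(A)=\mathbb E_{S,S'}\big[\mathrm{perm}(S)\,\mathrm{perm}(S')\,F(SAS')\big].$$
This operation is an orthogonal projection that fixes the permanent. The function $\bar F$ is odd in every row and every column. So each term in its Hermite expansion has odd degree in every row and column, and has total degree $n+2j$ for some $j\ge0$. The terms of degree $n$ are permutation monomials, and they have equal coefficients by symmetry. Thus $\bar F=\sum_{j\ge0}F_j$, where $F_j$ has Hermite degree $n+2j$ and $F_0=\mathrm{perm}$.

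Next we filter out the higher degrees. Let $A'$ be a fresh Gaussian matrix, and put $\rho_k=e^{-k/2n}$ and $x_j=e^{-j/n}$. Gaussian noise with correlation $\rho$ multiplies Hermite degree $l$ by $\rho^l$. So for any polynomial $p(x)=\sum_k\alpha_kx^k$,
$$\sum_k\alpha_ke^{k/2}\,\mathbb E_{A'}\bar F\Big(\rho_kA+\sqrt{1-\rho_k^2}\,A'\Big)=\sum_{j\ge0}p(x_j)F_j(A). \tag{11}$$

We choose $p$ to have exact zeros near $1$ and a Chebyshev factor to control the rest, a device of Kahn, Linial and Samorodnitsky (1996). Let $K=\lceil\varepsilon n\rceil\le2\varepsilon n$, let $C_D$ be the Chebyshev polynomial of degree $D$, and set
$$p(x)=\frac{C_D(x/x_K)}{C_D(1/x_K)}\prod_{j=1}^K\frac{x-x_j}{1-x_j}.$$
Then $p(1)=1$, and $p(x_j)=0$ for $1\le j\le K$. Since $1-x_j\ge j/2n$ for $j\le n$,
$$\prod_{j=1}^K(1-x_j)^{-1}\le\frac{(2n)^K}{K!}\le(2e/\varepsilon)^{2\varepsilon n}.$$
Also $C_D(1/x_K)\ge C_D(1+\varepsilon)\ge\frac12(1+\sqrt{2\varepsilon})^D$. So some $D=O(\sqrt\varepsilon\log(1/\varepsilon)\,n)$ gives $|p(x_j)|\le\frac12e^{-\varepsilon n}$ for all $j>K$. By orthogonality of the $F_j$, the function in (11) differs from the permanent by at most $\frac14e^{-\varepsilon n}n!$ in mean square.

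Finally, we sample. The absolute values of the coefficients of $C_D$ sum to at most $3^D$, and $1/x_K\le e$. Hence
$$B:=\sum_k|\alpha_k|e^{k/2}\le\exp\big(O(\sqrt\varepsilon\log(1/\varepsilon))\,n\big).$$
One draw of $(S,S',A')$ gives an unbiased estimate of (11). It uses $D+K+1$ calls to $f$, and its second moment, averaged over $A$, is at most $B^2e^{\varepsilon n}n!$. The average of $\lceil2B^2e^{2\varepsilon n}\rceil$ independent draws therefore adds at most $\frac12e^{-\varepsilon n}n!$ to the mean squared error. The total is less than $e^{-\varepsilon n}n!$, as required. ∎
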